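\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\cF}{\mathcal F}
\title{At Most Two Limit Cycles in the Reduced Mean Field System\\ of Adapting Izhikevich Neurons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nicola and Campbell described bursting in networks of adapting integrate and fire neurons by a planar mean field system with a square root firing rate. Their account of its limit cycles rests largely on simulation. Here we prove that, when the rheobase current is quadratic in the synaptic variable, this system has at most two periodic orbits for all parameter values. The assumption is exact for Izhikevich neurons, and is the weak coupling approximation for the quartic and adaptive exponential models. The bound is attained. If adaptation is no slower than the synapse, there is no periodic orbit. At or below rheobase there is at most one, and it repels. Above rheobase, with slower adaptation, we obtain the whole bifurcation diagram along a parameter that leaves the equilibrium firing rate fixed. It consists of one saddle-node of non-smooth limit cycles, one grazing bifurcation and one subcritical Hopf bifurcation, in that order.
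\end{abstract}

\section{Introduction}

Two-dimensional integrate and fire models, such as that of Izhikevich \cite{Izh}, combine a voltage equation with a variable for spike frequency adaptation. A large excitatory network of such neurons can fire tonically or burst. Both behaviors are captured by a pair of mean field equations for the synaptic gating variable and the mean adaptation \cite{NC13}. These equations are continuous but not Lipschitz, since the firing rate vanishes like a square root on a switching manifold.

Nicola and Campbell \cite{NC14} (published in revised form as \cite{NC16}) studied a reduced form of the equations. They located the saddle-node and Hopf curves, and showed that these end at boundary equilibrium bifurcations of codimension two. Their simulations showed a repelling limit cycle which is born at the Hopf bifurcation, grazes the switching manifold, and then collides with an attracting bursting cycle. This leaves open whether the sequence is the same for other parameter values, and whether there are further cycles. The question also arises near the codimension three point where the two time constants agree, whose analysis was deferred in \cite{NC14}.

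The related results that we know of do not answer it. Motivated by this system, Simpson \cite{Sim} proved existence and uniqueness of a small limit cycle at a boundary equilibrium bifurcation with a square root singularity. His theorem is local, and he points out that the cycle of \cite{NC16} is created by global features of the flow. Lu \cite{Lu} bounds the number of cycles near a neutral grazing orbit of a slow--fast system, which is again a local problem. Global bounds of two cycles have recently been obtained for Li\'enard systems \cite{OAI,CCT}. A bursting orbit, however, is made of arcs of two different vector fields, and our system is not presented in Li\'enard form.

Here we count the periodic orbits of the reduced system with a quadratic rheobase current, which is the main case treated in \cite{NC14}. We make no assumption of small amplitude or separated time scales. There are never more than two periodic orbits. At most one attracts, and it is a bursting orbit. Above rheobase, with adaptation slower than the synapse, the sequence seen in the simulations occurs along every line of a certain family in parameter space. The precise statement is Theorem~\ref{main}. The main step is to show that the return map is strictly concave at every orbit that crosses the switching manifold transversally.

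We use several known ideas. The reduction of a quadratic system to Li\'enard form is classical, and our treatment of smooth cycles adapts the comparison argument of Coppel \cite{Cop}. Subtracting a multiple of the restoring term from the divergence is a device of Zhang \cite{Zha}. Comparison along rays is in the spirit of Rychkov \cite{Ryc}. The final count uses rotated vector fields \cite{Duf} in the usual way; see \cite{CCT} for a recent instance. Following the two branches of an arc together is the approach of \cite{OAI}, and our identity \eqref{transport} may be viewed as a differentiated form of the transport equations used there.

\section{The Mean Field System}

\subsection{The Reduced Equations}

The reduced mean field system of \cite{NC14} is
\begin{equation}\label{orig}
\dot s=-\frac{s}{\tau_s}+\hat sR,\qquad \dot w=-\frac{w}{\tau_w}+\hat wR,\qquad R=\sqrt{\max(H,0)},\qquad H=I-I^*(s,w).
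\end{equation}
Here $s$ is the synaptic gating variable, $w$ the mean adaptation, $R$ the firing rate and $I$ the applied current. Throughout, the rheobase current is
\begin{equation}\label{rheo}
I^*(s,w)=I_{rh}+w-gs(e_r-v_0)+\tfrac12v_1g^2s^2,
\end{equation}
where $\tau_s,\tau_w,\hat s,\hat w,g,v_1>0$ and $e_r>v_0$. In the notation of \cite{NC14}, $v_0=v^*(0)$ and $v_1={v^*}'(0)$. For Izhikevich neurons \eqref{rheo} is exact. For the quartic and adaptive exponential neurons it is the weak coupling expansion. The two distinguished coupling strengths are
\[
\bar g=\frac{\hat w}{\hat s(e_r-v_0)},\qquad g^*=\frac{\tau_w}{\tau_s}\,\bar g .
\]

Measure time in units of $\tau_s$ and $s$ in units of $\lambda_s=\tau_s\hat s$, and use $H$ in place of $w$. This gives
\begin{equation}\label{sys}
\dot s=R-s,\qquad \dot H=\psi(s)R-\gamma H+P(s),
\end{equation}
where $\psi(s)=d-2cs$ and $P(s)=ncs^2-(d+k)s+m$. The parameters are
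\begin{gather*}
\gamma=\tau_s/\tau_w,\qquad n=2-\gamma,\qquad c=\tfrac12v_1g^2\lambda_s^2,\qquad m=\gamma(I-I_{rh}),\\
d=\lambda_s(e_r-v_0)(g-\bar g),\qquad k=\gamma\lambda_s(e_r-v_0)(g^*-g).
\end{gather*}
They satisfy $k+\gamma d=(1-\gamma)\tau_s\hat w$. Firing equilibria have $R=s>0$ and $Q(s)=0$, where
\[
Q(s)=\gamma(1+c)s^2+ks-m .
\]
When $Q$ has distinct real roots we call them $s_-<s_+$, and we write $e_+$ for the equilibrium at $s_+$. The roots do not depend on $d$. Varying $d$ alone amounts to changing $\hat w$ and $e_r$ together, with the equilibrium firing rate held fixed.

\subsection{The Periodic Orbits}

A \emph{periodic orbit} is the image of any nonconstant periodic solution; uniqueness of solutions is not assumed. We call it \emph{smooth}, \emph{grazing} or \emph{bursting} according as the minimum of $H$ on it is positive, zero or negative.

\begin{theorem}\label{main}
System \eqref{orig}--\eqref{rheo} has at most two periodic orbits. More precisely, the following hold.
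\begin{enumerate}
\item[(a)] If $\tau_w\le\tau_s$ or $g\le\bar g$, there is no periodic orbit.
\item[(b)] If $\tau_w>\tau_s$ and $I\le I_{rh}$, there is at most one. It is smooth, hyperbolic and repelling, and $e_+$ is then linearly stable.
\item[(c)] Let $\tau_w>\tau_s$ and $I>I_{rh}$, so that $0<\gamma<1$ and $m>0$. Fix $\gamma,c,k,m$ in \eqref{sys} and let $d$ vary. There are numbers $d_F,d_G$ with
\[
(2c+\gamma)s_+<d_F<d_G<d_{AH}=2(1+\gamma+c)s_+
\]
such that:
\begin{itemize}
\item for $d<d_F$ there is no periodic orbit;
\item for $d=d_F$ there is exactly one, a semistable bursting orbit of multiplicity two;
\item for $d_F<d<d_{AH}$ there are exactly two. The outer one is bursting and attracting. The inner one is repelling, and is bursting, grazing or smooth according as $d<d_G$, $d=d_G$ or $d>d_G$;
\item for $d\ge d_{AH}$ there is exactly one. It is bursting and attracts every nonconstant solution with $s>0$.
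\end{itemize}
\end{enumerate}
\end{theorem}

The value $d_{AH}$ is the Hopf point of $e_+$. Part (a) is proved in Section~\ref{anal}, part (b) in Section~\ref{switch}, and part (c) in Section~\ref{count}.

\section{Analytical Results}\label{anal}

\subsection{A Quadratic System for the Firing Phase}

Put $y=R-s=\dot s$ and $\upsilon=Q(s)+\gamma(H-s^2)$. Then
\begin{equation}\label{ups}
\dot H=\psi(s)y-\upsilon,\qquad \dot\upsilon=-\gamma\upsilon+(k+\gamma d)y .
\end{equation}
On a periodic orbit $s(t)=\int_{-\infty}^te^{t'-t}R(t')\,dt'>0$. At an extremum of $s$ we have $H=s^2>0$ and $\ddot s=-Q(s)/(2s)$. This is nonzero, since otherwise the orbit would contain an equilibrium at which the field is smooth. Hence $Q$ has real roots and
\begin{equation}\label{range}
s_-<\min s<s_+<\max s,\qquad \min s>0 .
\end{equation}

Suppose that $\tau_w\le\tau_s$, so that $k+\gamma d\le0$. At the maximum of $s$ we have $\upsilon>0$, and by \eqref{ups} this persists while $y\le0$. At the next zero of $y$ the function $H-s^2$ reaches zero from below, yet its derivative is $-\upsilon<0$. So there is no periodic orbit.

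From now on $0<\gamma<1$, so $1<n<2$, and $d,k,m$ may be any real numbers for which $s_+>0$ exists. Dividing $s,d,k$ by $s_+$ and $H,m$ by $s_+^2$, we arrange that $s_+=1$. Put $x=s-1$.

In the region $H>0$ introduce a new time by $dt=2R\,d\tau$, and denote $d/d\tau$ by a prime on the variables. We obtain the quadratic vector field
\begin{equation}\label{X}
X:\qquad s'=2R(R-s),\qquad R'=\psi(s)R-\gamma R^2+P(s).
\end{equation}
We write $D=-\operatorname{div}X=2(1+\gamma)R-\psi(s)$ and $D_0=D(e_+)$. Since $Q(1)=0$,
\[
\psi(1)=\gamma-P(1),\qquad D_0=2+\gamma+P(1)=d_{AH}-d,
\]
and
\begin{equation}\label{yeq}
y'=-\bigl(D_0+2(1+\gamma+c)x\bigr)y-(2+\gamma)y^2-Q(s).
\end{equation}
The linearization at $e_+$ has trace $-D_0$ and determinant $2Q'(1)>0$. Finally, set
\[
\xi=2y+\gamma x,\qquad D_1=D_0-\gamma,\qquad \xi_-=\gamma(s_--1)<0,\qquad \beta=n+2c .
\]
Direct calculation gives
\begin{equation}\label{xieq}
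\xi'=-2y(\xi+D_1)-2(1+c)x(\xi-\xi_-),\qquad
\epsilon:=D_1+\xi_-=\frac{c}{1+c}\,P\Bigl(1+\frac1c\Bigr).
\end{equation}

\subsection{The Oscillation Conditions}

We assume that a periodic orbit exists, and show that $P$ is negative at $1$ and at $1+1/c$.

First suppose that $P(1)\ge0>P'(1)$. Write
\[
\dot H=\gamma(R-H)-P(1)(R-1)-x\bigl(2cR-P'(1)\bigr)+ncx^2 .
\]
Since $(R-1)(R-H)\le0$, we obtain
\[
\frac{d}{dt}\left(\frac{x^2}{2}+\int_1^H\frac{R-1}{2cR-P'(1)}\,dH\right)
\le-x^2+\frac{nc(R-1)}{2cR-P'(1)}\,x^2\le-\frac\gamma2x^2 ,
\]
which is impossible on a periodic orbit. Thus
\begin{equation}\label{lyap}
P(1)\ge0\quad\Longrightarrow\quad P'(1)\ge0 .
\end{equation}
As $P$ is convex, it remains only to exclude $\epsilon\ge0$.

Suppose that $\epsilon\ge0$, and put $\omega=\xi-\xi_-=2y+\gamma(s-s_-)$. By \eqref{xieq},
\[
\omega'=\epsilon\gamma(s-s_-)-\omega\bigl(\epsilon+2y+2(1+c)x\bigr).
\]
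At the maximum of $s$ we have $\omega>0$. By \eqref{range} this persists as long as $H>0$. Assume that this firing interval ends, at $s=s_1$. Then $P(s_1)\le0$, and $\omega\ge0$ gives $s_1\le s^*:=-\gamma s_-/n$. Now
\[
P(s)=nc(s-s^*)(s-1-1/c)+\epsilon s .
\]
If $s_1\ge1+1/c$, then $s^*>1$, so $P(1)>0\ge P(s_1)$. Convexity gives $P'(1)<0$, contrary to \eqref{lyap}. If $s_1<1+1/c$, then $P(s_1)\le0$ forces $s_1=s^*$ and $\epsilon=0$. In that case $\omega\to0$ at the end of the interval, although $\omega'=2\omega(1+c-R-cs)>0$ there.

Hence the orbit is a closed orbit of $X$ in the region $R>0$, $\omega>0$. It runs clockwise in the $(s,R)$ plane. Let $X^*=X+\epsilon y\,\partial_R$, which is $X$ with $d$ replaced by $d+\epsilon$. Its outward flux through the orbit has density $\epsilon ys'=2\epsilon Ry^2\ge0$. But for $\kappa=1+n\gamma/\beta$,
\[
\operatorname{div}(\omega^{-\kappa}X^*)=-\omega^{-\kappa}\Bigl(\gamma-\xi_-+\frac{2\gamma c}{\beta}\,\xi\Bigr)<0\qquad\text{on }\xi>\xi_- ,
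\]
because $2\gamma c<\beta$. This contradicts the divergence theorem. We have proved the following.

\begin{proposition}\label{nec}
If there is a periodic orbit, then $P(1)<0$ and $P(1+1/c)<0$.
\end{proposition}

The first inequality reads $d>2c+\gamma$. In particular $g>\bar g$, which completes the proof of Theorem~\ref{main}(a).

When both inequalities hold, we write
\begin{equation}\label{roots}
P(s)=nc(s-\alpha)(s-\sigma),\qquad \alpha<1,\qquad h=\sigma-1>1/c .
\end{equation}
Then
\begin{equation}\label{traces}
\psi(\alpha)>\psi(1)>\gamma,\qquad \psi(\sigma)=\gamma-ch(\gamma+n\alpha).
\end{equation}
The points $T_\alpha=(\alpha,0)$ and $T_\sigma=(\sigma,0)$ are equilibria of $X$, with traces $\psi(\alpha)$ and $\psi(\sigma)$. The sign of $\alpha$ is that of $m$.

\subsection{Smooth Limit Cycles}\label{smoothsec}

We show that every smooth periodic orbit repels. Here and in Section~\ref{var} we meet an equation of the form
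\begin{equation}\label{lien}
u=\xi',\qquad u'=a(\xi)u^2-f(\xi)u-\hat g(\xi).
\end{equation}
Let $\varrho=\exp(-\int a\,d\xi)$. On the branches $u>0$ and $u<0$ of an orbit, the functions $U_\pm(\xi)=\varrho|u|$ satisfy
\begin{equation}\label{U}
\frac{dU_\pm}{d\xi}=\mp\varrho f-\frac{\varrho^2\hat g}{U_\pm},\qquad
\frac{d}{d\xi}(U_+^2-U_-^2)=-2\varrho f\,(U_++U_-).
\end{equation}
The logarithm of the multiplier of a closed orbit is $-\oint f\,d\tau$.

\paragraph{Reduction to \eqref{lien}.}
Assume that a smooth periodic orbit exists, so that $\epsilon<0$. Equation \eqref{xieq} can be written
\[
\xi'=-B-x\ell,\qquad B=\xi(\xi+D_1),\qquad \ell=\beta(\xi-\xi_\ell)=\beta\xi+2Q'(1)-\gamma D_1 .
\]
Here $\xi_\ell<0$ and $\xi_\ell+D_1=2(1+c)\epsilon/\beta<0$, so $B(\xi_\ell)>0$. The line $\ell=0$ is crossed in one direction only. As $\xi>0$ at the maximum of $s$, the orbit lies in $\ell>0$. Eliminating $x$ gives \eqref{lien} with
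\[
\varrho=\ell^{-1-\nu_0},\qquad \nu_0=\frac{n\gamma}{2\beta}<\frac\gamma2,\qquad
f=D_0+(1+\gamma)\xi-(\beta+n\gamma)\frac B\ell,\qquad \hat g=\frac{Q_1Q_2}{2\ell},
\]
where, with $\xi_\alpha=-n\alpha-\gamma$ and $\xi_\sigma=-n\sigma-\gamma$,
\[
Q_1=(2+\xi)\ell-nB=2c(\xi-\xi_\alpha)(\xi-\xi_\sigma),\qquad
Q_2=\xi\ell+\gamma B=2(1+c)\xi(\xi-\xi_-).
\]
Also $\ell f$ is a quadratic, say $\ell f=2\gamma c(\xi-\xi_0)(\xi-\xi_1)$. Evaluating these three quadratics at $\xi_\ell$, and $Q_1$ at $0$, shows that
\[
\xi_\sigma<\xi_\ell<\xi_\alpha<0,\qquad \xi_\ell<\xi_-<0,\qquad \xi_1<\xi_\ell<\xi_0 .
\]
On the lines $\xi=\xi_\alpha$ and $\xi=\xi_-$ the affine function $\xi'$ vanishes only at $T_\alpha$ and at $(s_-,s_-)$, respectively. If the orbit met one of these lines, the corresponding point would be in its convex hull. This is excluded by $R>0$ and \eqref{range}. So the orbit lies in $\xi>\max(\xi_\alpha,\xi_-)$. There
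\[
\varphi:=\frac{\varrho\hat g}{f}=\frac{\xi}{\xi-\xi_0}\,\Phi(\xi),\qquad
\Phi=\mathrm{const}\cdot\frac{(\xi-\xi_\alpha)(\xi-\xi_-)(\xi-\xi_\sigma)}{(\xi-\xi_1)(\xi-\xi_\ell)^{1+\nu_0}}>0 .
\]

\paragraph{The function $\Phi$ increases.}
Put $\xi_*=\nu_0\xi_\sigma+(1-\nu_0)\xi_\ell$. By convexity,
\[
\frac{d\log\Phi}{d\xi}>\frac{1-\nu_0}{\xi-\xi_\ell}+\frac{\nu_0}{\xi-\xi_\sigma}-\frac1{\xi-\xi_1}\ge\frac1{\xi-\xi_*}-\frac1{\xi-\xi_1}.
\]
It suffices that $\xi_1\le\xi_*$, that is, $f(\xi_*)\ge0$. For $\xi_\sigma<\xi<\xi_\ell$ we have $Q_1/\ell>2c(\xi-\xi_\sigma)/\beta$, and therefore
\[
f=\frac{\beta+n\gamma}{n}\,\frac{Q_1}{\ell}-\frac{2c}{n}(\xi-\xi_\sigma)-\psi(\sigma)>\frac{2\gamma c}{\beta}(\xi-\xi_\sigma)-\psi(\sigma).
\]
This settles the case $\psi(\sigma)\le0$. Otherwise \eqref{traces} and $\xi_\alpha<0$ give $\alpha<0$ and $\psi(\sigma)<\gamma$. The identity $\beta(\xi_\ell-\xi_\sigma)=n(2+nh)(1+c-c\alpha)$ and $ch>1$ then give $c(\xi_\ell-\xi_\sigma)>n(1+c)$. Hence
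\[
f(\xi_*)>\gamma n(1-\nu_0)(1+\gamma/\beta)-\gamma>0,
\]
since $(1-\nu_0)(1+\gamma/\beta)=1+(\gamma/\beta)(\gamma/2-\nu_0)>1$.

\paragraph{Comparison of the two sides.}
The orbit has one branch with $u>0$ and one with $u<0$. By \eqref{U}, $\int\varrho f(U_++U_-)\,d\xi=0$, so it crosses $\xi=\xi_0$. On the right and left of this line use the variable $z=\int_{\xi_0}^\xi\varrho f\,d\xi\ge0$. We get functions $U^r_\pm$ on $[0,z^r]$ and $U^l_\pm$ on $[0,z^l]$, which vanish at the upper ends and satisfy
\begin{gather*}
\frac{dU_\pm^{r,l}}{dz}=\mp1-\frac{\varphi^{r,l}}{U^{r,l}_\pm},\qquad U^r_\pm(0)=U^l_\pm(0),\\
\int_0^{z^r}(U^r_++U^r_-)\,dz=\int_0^{z^l}(U^l_++U^l_-)\,dz .
\end{gather*}
The functions $\varphi^{r,l}$ are $O(z^{-1/2})$ at zero, so the usual comparison principle applies. If $\xi_0\ge0$, then $\varphi^r>\Phi(\xi_0)>\varphi^l$. This gives $U^r_\pm<U^l_\pm$, contrary to the equality of the integrals. Thus $\xi_0<0$, which means that $D_0=f(0)>0$.

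Now $\varphi^l$ is positive with negative derivative, while $\varphi^r$ is negative at first and increases once it is positive. So $\varphi^r-\varphi^l$ changes sign at most once, from negative to positive. Until then $U^r_\pm>U^l_\pm$. Equality of the integrals forces $U^r<U^l$ somewhere on one branch. This happens after the change of sign, and then persists. Therefore $z^r\le z^l$ and $\varphi^r(z^r)>\varphi^l(z^r)$.

Both functions $U^l_\pm$ decrease. This is clear for $U^l_+$. As for $U^l_-$, the difference $U^l_--\varphi^l$ is negative at $z^l$ and has positive derivative at any zero, so it is negative throughout.

Translate the left side by setting $\tilde U_\pm(z)=U^l_\pm(z+z^l-z^r)$, and likewise $\tilde\varphi$. Then $\varphi^r-\tilde\varphi$ changes sign exactly once, at some $\tilde z\in(0,z^r)$. Near $z^r$ we have $U^2\sim2\varphi(z^r)(z^r-z)$, so $\tilde U_\pm<U^r_\pm$ there. Backward comparison extends this inequality down to $\tilde z$. Forward comparison from $\tilde U_\pm(0)\le U^r_\pm(0)$ gives it on $(0,\tilde z]$. Consequently
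\[
\oint f\,d\tau=\sum_\pm\left(\int_0^{z^r}\frac{dz}{U^r_\pm}-\int_0^{z^l}\frac{dz}{U^l_\pm}\right)<0 .
\]
By \eqref{range}, the only equilibrium inside the orbit is $e_+$. Two such repelling orbits would enclose a non-repelling one between them, by the Poincar\'e--Bendixson theorem. In summary:

\begin{proposition}\label{smooth}
There is at most one smooth periodic orbit. It is hyperbolic and repelling, and it can exist only if $D_0>0$.
\end{proposition}

\section{Non-Smooth Bifurcations}

\subsection{Passage Through the Switching Manifold}\label{switch}

On $H=0$ we have $\dot s=-s$ and $\dot H=P(s)$.

\paragraph{At or below rheobase.}
Let $m\le0$, and suppose that a periodic orbit is not smooth. By Proposition~\ref{nec}, $P<0$ on $(0,\sigma)$. The set $\{H\le0,\ 0<s<\sigma\}$ is therefore forward invariant. Since $s$ decreases in it, the orbit cannot enter it. So a firing interval can end only at $T_\sigma$, and another begins at once. Then one orbit of $X$ in $R>0$ tends to $T_\sigma$ as $\tau\to\infty$, and one does so as $\tau\to-\infty$. But the linearization at $T_\sigma$ has determinant $2\sigma P'(\sigma)>0$. Thus $T_\sigma$ is a sink, a source, or a point around which orbits rotate, and each case is a contradiction. With Proposition~\ref{smooth}, this proves Theorem~\ref{main}(b).

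\paragraph{Above rheobase.}
From now on $m>0$. Both $P(1)$ and $P(1+1/c)$ decrease with $d$. Let $d_0\ge2c+\gamma$ be the least $d$ at which both are nonpositive. There is no periodic orbit for $d\le d_0$. For $d\ge d_0$ we have $0<\alpha\le1$, $ch\ge1$ and $\psi(\sigma)<0$. So $T_\alpha$ is a saddle of $X$ and $T_\sigma$ is a sink.

For $d\ge d_0$, solutions in the invariant half plane $s>0$ are unique in forward time. There are three kinds of point on $H=0$ to consider.
\begin{itemize}
\item Where $P\ne0$ we may use $H$ as independent variable, and $ds/dH$ is smooth in $s$.
\item Just after $T_\alpha$ we have $P>0$. The solution enters $H>0$ and must follow the unique unstable separatrix in $R>0$.
\item Just after $T_\sigma$ we have $\dot H<0$ wherever $H\ge0$. The solution enters $H<0$, where the field is smooth.
\end{itemize}
Forward uniqueness implies continuous dependence on initial data and on $d$. Solutions are also ultimately bounded, locally uniformly in $d$. This is seen in the variables $(s,w)$, where the decay is linear and $R=O((1+|w|)^{1/2})$.

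\paragraph{Bursts.}
Let $d>d_0$. A \emph{burst} is an arc of $X$ in $R>0$ from $(s_0,0)$ to $(s_1,0)$, where $0<s_0<\alpha<s_1<\sigma$. Let $W$ be a primitive of $-s^{-1-\gamma}P(s)$. In the region $H<0$ the quantity $Hs^{-\gamma}-W(s)$ is conserved. A solution that stops firing at $s_1\in(\alpha,\sigma]$ thus resumes at the unique $s\in(0,\alpha)$ with $W(s)=W(s_1)$.

In the coordinate $W$ the return map is therefore $W(s_0)\mapsto W(s_1)$. By Liouville's formula, the logarithm of its derivative is
\begin{equation}\label{Lam}
\Lambda=-\int D\,d\tau-(1+\gamma)\log\frac{s_1}{s_0},
\end{equation}
the integral being taken over the burst. The ratio $|W'(s)|/|s-\alpha|$ decreases on $(0,\sigma)$. Hence a burst that belongs to a periodic orbit satisfies
\begin{equation}\label{asym}
\alpha-s_0<s_1-\alpha .
\end{equation}
In the next three subsections we show that $\Lambda$ has negative derivative with respect to amplitude at any such burst.

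\subsection{The Variation of a Burst}\label{var}

We follow a burst along the lines through $T_\sigma$. Put
\[
Y=\sigma-s,\qquad \zeta=2R+nY,\qquad \theta=\frac R\zeta,\qquad \lambda=\frac YR=\frac{1/\theta-2}{n}.
\]
On $\zeta=0$ we have $\zeta'=2R(\psi(\alpha)+n\sigma)>0$, so $\zeta>0$ on a burst. We label a line, or \emph{level}, by either $\theta$ or $\lambda$. Higher levels have larger $\theta$ and smaller $\lambda$. The level of $e_+$ is $\lambda=h$, which we also call $\theta_+$.

Since $X$ is quadratic and vanishes at $T_\sigma$, it takes the form
\[
\theta'=B_1\zeta-B_0,\qquad \zeta'=\zeta(C_0+C_1\zeta).
\]
The coefficients are polynomials in $\theta$, and $B_1=n\theta^2+c(1-2\theta)^2/n>0$. A bar will denote the value of a quantity on the curve $\zeta=B_0/B_1$, where $\theta'=0$, regarded as a function of the level. Let $G=-(C_0+C_1\bar\zeta)$.

Eliminating $\zeta$ gives \eqref{lien}, with $\theta$ in place of $\xi$ and $\hat g=B_0G$. The damping term is given by $-f=\bar\zeta\,dB_1/d\theta-dB_0/d\theta+C_0+2C_1\bar\zeta$. The area element is proportional to $\zeta\,d\theta\,d\zeta$, so $-D=\zeta\,dB_1/d\theta-dB_0/d\theta+2C_0+3C_1\zeta$. It follows that
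\[
\bar D=f+G .
\]

\paragraph{Explicit formulas.}
Introduce the positive constants
\[
A=nc(1-\alpha),\qquad \eta=nc\alpha,\qquad q=\eta+\gamma(1+c),\qquad p=\frac{hq}{\sigma},\qquad p_0=p-\gamma=-\frac{\psi(\sigma)}{\sigma}.
\]
Then $D_0=2+\gamma-Ah$ and $Q'(1)=q+\eta h$. Define
\begin{gather*}
E=2-\gamma\lambda+A\lambda^2,\qquad J=q+\eta\lambda,\qquad \Delta=(1+c\lambda^2)(2+n\lambda)=(1+\lambda)E+\lambda^2J,\\
b=\sigma E+h\lambda J=2\sigma+\sigma p_0\lambda+(A\sigma+\eta h)\lambda^2 .
\end{gather*}
Since $q/\eta>2/n$ and $\lambda>-2/n$, both $J$ and $\Delta$ are positive. From \eqref{X} we find $\lambda'=b-R\Delta$. Hence
\begin{gather}
\bar R=\frac b\Delta,\qquad \bar s-1=\frac{(h-\lambda)E}{\Delta},\qquad G=\frac{2(h-\lambda)J}{\Delta},\qquad \bar y=\frac{\lambda G}{2},\label{bars}\\
(2+n\lambda)f=n\bigl(2\sigma-\psi(\alpha)\lambda\bigr)+\frac{2\gamma b}{1+c\lambda^2}.\label{fform}
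\end{gather}

\paragraph{The shape of a burst.}
At a zero of $u=\theta'$ we have $B_0>0$ and $u'=-B_0G$. So $\theta$ has strict maxima above $\theta_+$ and strict minima below it. A minimum cannot occur on a burst. Indeed, after one, each new branch in the $(\theta,u)$ plane would lie inside the preceding branch of the same sign, and $\theta$ could not return to zero.

Thus a burst has a rising branch $\zeta_+(\theta)$ and a falling branch $\zeta_-(\theta)$. They meet at a top level $\theta_t>\theta_+$, with $\lambda_t<h$, and $0<\zeta_-<\bar\zeta<\zeta_+$ below it. In particular $B_0$ and $b$ are positive at all levels of the burst.

The right side of \eqref{fform} is then positive for $\lambda_t\le\lambda\le0$. For $\lambda>0$ its quotient by $\lambda$ decreases strictly, because $A\sigma+\eta h=nc(\sigma-\alpha)<2c\sigma$. Hence there is $\theta_0>0$ such that, on $[0,\theta_t]$, the function $f$ has the sign of $\theta-\theta_0$.

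\paragraph{Variation of integrals.}
Nearby bursts are parametrized by $\theta_t$, and we write $\partial$ for the derivative with respect to it. As bursts are nested, $\partial U_\pm>0$, $\partial\zeta_+>0$ and $\partial\zeta_-<0$. For a smooth function $\phi$ of the level, set
\[
\cF_\theta[\phi]=\partial\int\phi\,d\tau ,
\]
the integral being taken over the part of the burst above level $\theta$. We write $\cF^z$ when this level is $\lambda=z$. Then
\begin{equation}\label{Fder}
\frac{d}{d\theta}\cF_\theta[\phi]=\phi\,\mathsf m,\qquad \mathsf m=\varrho\left(\frac{\partial U_+}{U_+^2}+\frac{\partial U_-}{U_-^2}\right)>0 .
\end{equation}
If $\phi(\theta_t)=0$, then $\cF_\theta[\phi]\to0$ as $\theta\to\theta_t$. This is because the variations of the two crossing times, measured from the top, are $O((\theta_t-\theta)^{-1/2})$. We obtain a comparison rule:
\begin{equation}\label{rule}
\phi\le\tilde\phi\ \text{ on }[\theta,\theta_t],\quad \phi(\theta_t)=\tilde\phi(\theta_t)\quad\Longrightarrow\quad \cF_\theta[\phi]\ge\cF_\theta[\tilde\phi].
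\end{equation}
When we apply it, constants determined by the given burst are held fixed under $\partial$.

If $K$ is an affine function of $(s,R)$, then $K-\bar K$ is $u$ times a function of $\theta$. So $K$ and $\bar K$ have the same integral above any level. The same holds for $\zeta'/\zeta$ and $-G$, whence
\begin{equation}\label{FG}
\cF_\theta[G]=\partial\log(\zeta_+/\zeta_-)>0 .
\end{equation}
In particular $\cF_0[G]=|\partial s_0|/(\sigma-s_0)+|\partial s_1|/(\sigma-s_1)$.

At the maximum of $s$ on the burst we have $R=s$, so $(\sigma-s)/s=\lambda\ge\lambda_t$ there. Thus $(\sigma-s_i)/s_i\ge\lambda_t$ for $i=0,1$. With
\[
\mu=(1+\gamma)\max(\lambda_t,0),
\]
equation \eqref{Lam} now gives
\begin{equation}\label{reduce}
-\partial\Lambda\ge\cF_0[\bar D+\mu G].
\end{equation}

\subsection{The Upper Part of a Burst}

The aim of this subsection is the inequality
\begin{equation}\label{upper}
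\cF^h[\bar D+\mu G]\ge0 .
\end{equation}
We compare $D$ with the affine functions
\[
K_\varsigma=(2+\gamma+\varsigma)R-(A+\varsigma/h)Y,\qquad\text{for which}\qquad D=K_p-p_0y .
\]
On $[\lambda_t,h)$ we have $G>0$. There we put
\[
V=\frac{qE}{J},\qquad M=\frac{b}{hJ}=\lambda+\frac Vp>0,\qquad \chi=\frac{h(2+\gamma-A\lambda)}{h-\lambda}=Ah+\frac{hD_0}{h-\lambda}.
\]
By \eqref{bars},
\begin{equation}\label{ratios}
\frac{2\bar K_\varsigma}{G}=M(\chi+\varsigma),\qquad \frac{2\bar D}{G}=M\chi+V+\gamma\lambda,\qquad V+\gamma\lambda=\frac{2q+(Aq+\gamma\eta)\lambda^2}{J}>0 .
\end{equation}

\paragraph{Step 1: polar coordinates.}
Fix a level $z\in(\lambda_t,h]$, and let $O=(\bar s,\bar R)$ be the point at this level where $\theta'=0$. In this step, $G$ and all barred quantities are evaluated at $z$. Put
\[
\tilde x=s-\bar s,\qquad \rho=R-\bar R,\qquad \tilde y=\rho-\tilde x,\qquad L=zR-Y=z\rho+\tilde x .
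\]
The arc above level $z$ lies in $L>0$, and $O$ lies between its ends. Its clockwise angular velocity about $O$ is $\Omega/r^2$, where $r$ is the distance from $O$ and $\Omega=\rho s'-\tilde xR'$. By \eqref{X} and \eqref{yeq}, the homogeneous parts of $\Omega$ are
\begin{align*}
\Omega_1&=G\bar RL,\\
\Omega_2&=2(\bar R+\bar y)\tilde y^2+(\bar D+4\bar y)\tilde x\tilde y+\bigl(2(1+\gamma+c)\bar y+Q'(\bar s)\bigr)\tilde x^2,\\
\Omega_3&=(\rho^2+c\tilde x^2)(2\rho-n\tilde x).
\end{align*}

Assume that either $z=h$, so that $\Omega_1=0$, or $\Omega_2$ is positive definite. No ray from $O$ into $L>0$ is invariant, since the arc crosses it. So on each such ray $\Omega$ has at most one zero with $r>0$, and that zero is simple.

We claim that $\Omega>0$ on the arc. This holds at its ends. At a zero of $\Omega$ the velocity would be radial, so $\Omega'\ne0$, and the polar angle would have a strict local extremum. Some ray would then be crossed transversally at least three times. By the Jordan curve theorem the directions of crossing alternate along the ray. This gives two zeros of $\Omega$ on it, which is impossible.

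The arc is therefore a polar graph $r(\vartheta)$, $0\le\vartheta\le\pi$, with $\partial r>0$. Let $K$ be affine, with constant and linear parts $K^{(0)}$ and $K^{(1)}$ at $O$. Differentiating $\int Kr^2\Omega^{-1}d\vartheta$ gives
\[
\cF^z[\bar K]=\int_0^\pi\frac{rN}{\Omega^2}\,\partial r\,d\vartheta,\qquad
N=(K^{(0)}+2K^{(1)})\Omega_1+K^{(1)}\Omega_2-K^{(0)}\Omega_3 .
\]
Put $\kappa_0=nc(\bar s-\alpha)$. The relation $R'=-G\bar R$ at $O$ reads
\begin{equation}\label{kap}
\kappa_0z=\psi(\bar s)-\gamma\bar R+G .
\end{equation}
It yields the factorization $\rho\Omega_2-\bar R\Omega_3=L(G\rho^2-\kappa_0\tilde x\rho+nc\bar R\tilde x^2)$. For $K=\omega R+\nu L$ with constant $\omega,\nu$, we conclude that
\begin{equation}\label{N}
N/L=\omega\bigl(GR^2+nc(\bar y+\alpha)\tilde x^2-\kappa_0\tilde x\tilde y\bigr)+\nu(2\Omega_1+\Omega_2).
\end{equation}

\paragraph{Step 2: the center $e_+$.}
Take $z=h$ and $\nu=A+\varsigma/h$. Then $K_\varsigma=D_0R+\nu L$, and \eqref{N} becomes
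\[
N/L=2\nu y^2+\frac{\varsigma D_0}{h}\,xy+\bigl(\nu q+\eta(2+\gamma+\varsigma)\bigr)x^2 .
\]
This is nonnegative if $\varsigma=0$. It is also nonnegative if $D_0<0$ and $\varsigma=p\le8$, since then $|D_0|/h<\nu$ and $p^2<8q$.

If $D_0\ge0$, then $\chi$ is positive and nondecreasing. For $\varsigma\ge0$ we therefore have $\bar K_\varsigma\le(1+\varsigma/\chi_t)\bar K_0$, with equality at the top, and \eqref{rule} applies. (A subscript $t$ denotes the value at $\lambda_t$.) Thus
\begin{equation}\label{good}
\cF^h[\bar K_\varsigma]\ge0\quad\text{if $\varsigma=0$, or if $D_0\ge0$ and $\varsigma\ge0$, or if $D_0<0$ and $\varsigma=p\le8$.}
\end{equation}

\paragraph{Step 3: the case $\bar D_t\le0$.}
By \eqref{ratios}, $\chi_t<0$. So $A\lambda>2+\gamma$ and $\bar K_0<0$ on $[\lambda_t,h]$. There $\bar D=(1-\Upsilon)\bar K_0$, where
\[
\Upsilon=(h-\lambda)\cdot\frac{\lambda}{A\lambda-2-\gamma}\cdot\frac{2q+(Aq+\gamma\eta)\lambda^2}{\lambda b}.
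\]
Each factor decreases. For the last one, its reciprocal is
\[
\lambda\,\frac{2\sigma+(A\sigma+\eta h)\lambda^2}{2q+(Aq+\gamma\eta)\lambda^2}+\frac{\sigma p_0\lambda^2}{2q+(Aq+\gamma\eta)\lambda^2},
\]
which increases because $h/\sigma>\gamma/q$. Hence $\bar D\le(1-\Upsilon_t)\bar K_0$, with equality at the top, and $1-\Upsilon_t\ge0$. Now \eqref{upper} follows from \eqref{rule}, \eqref{good} and \eqref{FG}. In the remaining steps we assume $\bar D_t>0$.

\paragraph{Step 4: the choice of level.}
We find $z\in(\lambda_t,h]$ such that
\begin{equation}\label{level}
\cF^z[\bar K_p]\ge0,\qquad \cF^h[\bar D+\mu G]\ge\cF^z[\bar D+\mu G].
\end{equation}
If $D_0\ge0$ or $p\le8$, take $z=h$ and use \eqref{good}.

Suppose that $D_0<0$ and $p>8$. The function $\bar D+4\bar y=\bar D+2\lambda G$ is negative at $h$. By \eqref{ratios} and $\bar D_t>0$, it is positive at $\max(\lambda_t,(2+\gamma)/A)$. Let $z$ be its largest zero below $h$. On $[z,h]$ we have $\mu\le2\lambda$, so $\bar D+\mu G\le0$. By \eqref{Fder}, this gives the second inequality in \eqref{level}.

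Now evaluate at $z$. Since $Az>\gamma$, \eqref{bars} gives $\bar s>1$, $\bar y>0$ and $G>0$. So $\Omega_2$ is diagonal and positive definite, and Step 1 applies. We have $K_p=\omega R+\nu L$ with
\[
\omega=(p_0-4)\bar y/\bar R>0,\qquad \nu=A+p/h=A+q/\sigma .
\]
Also $\psi(\bar s)=2(1+\gamma)\bar R+4\bar y>0$. This has three consequences:
\begin{gather*}
\kappa_0z\le4(G+\bar R+\bar y)\quad\text{by \eqref{kap}},\qquad
2cz\bar R=\psi(\bar s)-\psi(\sigma)>\sigma p_0,\\
0<\kappa_0\le A+2c(\bar s-1)<A+\psi(1)=A\sigma+\gamma<\nu\sigma .
\end{gather*}
The last two give $\omega\kappa_0\le2c\nu\bar yz$.

If $\tilde x\tilde y\le0$, every term of \eqref{N} is nonnegative. Otherwise $L=(1+z)\tilde x+z\tilde y\ge0$ forces $\tilde x,\tilde y>0$. Then $R>\tilde y$, and
\[
N/L\ge\bigl(\omega G+2\nu(\bar R+\bar y)\bigr)\tilde y^2-\omega\kappa_0\tilde x\tilde y+(n\omega+2\nu)c\bar y\,\tilde x^2 .
\]
Four times the product of the outer coefficients is at least
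\[
8c\omega\nu\bar y(G+\bar R+\bar y)\ge2c\omega\nu\bar yz\kappa_0\ge\omega^2\kappa_0^2 .
\]
So $N\ge0$, and \eqref{level} holds.

\paragraph{Step 5: the comparison.}
It remains to prove that $\cF^z[\bar D+\mu G]\ge0$. We have
\[
\bar D+\mu G=\bar K_p+(\mu-p_0\lambda/2)G .
\]
If $p_0\lambda_t\le2\mu$, replace $\lambda$ by $\lambda_t$ in the last term. The claim then follows from \eqref{rule}, \eqref{level} and \eqref{FG}.

Otherwise $\lambda_t>0$ and $p_0>2+2\gamma$. Write
\[
\frac{2(\bar D+\mu G)}{G}=M(\chi+p-\Theta),\qquad
\Theta=\frac{p_0\lambda-2\mu}{M}=p\,\frac{p_0-2\mu/\lambda}{p+V/\lambda}.
\]
Since $p+V/\lambda>p_0$, we have $0<\Theta<p$. Put $j=q/\eta$ and $\delta=1-\lambda_t/\lambda$. From
\[
\frac V\lambda=Aj+\frac2\lambda-\frac{2+\gamma j+Aj^2}{\lambda+j}
\]
we get $V/\lambda-V_t/\lambda_t\le\delta(\gamma+A\lambda)$. Also $2\mu/\lambda=(2+2\gamma)(1-\delta)$. Therefore
\begin{equation}\label{Theta}
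\frac{\Theta_t}{\Theta}\le\frac{1+\delta(\gamma+A\lambda)/p_0}{1+\delta(2+2\gamma)/p_0}\le1+\frac{\delta\,v}{p_0},\qquad v=\max(A\lambda-2-\gamma,0).
\end{equation}

If $D_0\ge0$, then $z=h$ and $v=0$, so $\Theta\ge\Theta_t$. Thus $\bar D+\mu G\le\bar K_\varsigma$ for $\varsigma=p-\Theta_t>0$, with equality at the top. The claim follows from \eqref{rule} and \eqref{good}.

If $D_0<0$, then $\chi$ is decreasing and concave on $[0,h)$, with $\chi(0)=2+\gamma$. We assert that
\begin{equation}\label{last}
(\chi+p)\,\Theta_t\le(\chi_t+p)\,\Theta .
\end{equation}
Note that $\chi_t+p>\Theta_t>0$, because $\bar D_t>0$. So \eqref{last} is clear if $\chi+p\le0$ or $v=0$. In the remaining case $\chi\le-v$, and concavity gives $\chi_t-\chi\ge\delta(2+\gamma+v)$. On the other hand,
\[
\frac{(\chi+p)v}{p_0}\le\frac{(p-v)v}{p_0}=v+\frac{v(\gamma-v)}{p_0}<v+1 .
\]
Together with \eqref{Theta}, these prove \eqref{last}. It follows that $\bar D+\mu G\le\kappa\bar K_p$, with equality at the top, where $\kappa=1-\Theta_t/(\chi_t+p)>0$. The claim follows from \eqref{rule} and \eqref{level}. This completes the proof of \eqref{upper}.

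\subsection{The Lower Part of a Burst}

We now carry \eqref{upper} down to the switching manifold, using \eqref{asym}. Put
\[
\mathcal G(\theta)=\cF_\theta[\bar D+\mu G]=\cF_\theta[f+(1+\mu)G].
\]
We know that $\mathcal G(\theta_+)\ge0$ and that $G<0$ on $[0,\theta_+)$. If $\theta_0\ge\theta_+$, then $f<0$ on this interval too, and \eqref{Fder} gives $\mathcal G(0)>0$.

Let $\theta_0<\theta_+$. By \eqref{U}, $U_+>U_-$ on $[\theta_0,\theta_t)$. At $\theta=0$ we have $u=c(\alpha-s)$, so \eqref{asym} says that $U_+(0)<U_-(0)$. Hence there is a highest level $\theta_*\in(0,\theta_0)$ at which $U_+=U_-$. Define
\[
\mathcal C=\frac{U_+-U_-}{U_++U_-}\left(\frac{\partial U_+}{U_+}+\frac{\partial U_-}{U_-}\right)
=2\,\frac{\partial U_+-\partial U_-}{U_++U_-}-\frac{\partial U_+}{U_+}+\frac{\partial U_-}{U_-}.
\]
By \eqref{U}, $d(\partial U_\pm)/d\theta=\varrho^2\hat g\,\partial U_\pm/U_\pm^2$. Differentiate the second expression for $\mathcal C$. The terms containing $f$ sum to $-f\mathsf m$, and we obtain
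\begin{equation}\label{transport}
\frac{d}{d\theta}\bigl(\cF_\theta[f]+\mathcal C\bigr)=2\varrho\hat g\,\mathsf m\left(\frac1{U_-}-\frac1{U_+}\right).
\end{equation}
On $(\theta_*,\theta_+)$ the right side is negative, since $\hat g=B_0G<0$ and $U_+>U_-$. The function $\cF_\theta[G]$ also decreases there. Therefore
\[
\mathcal G(\theta_*)=(\mathcal G+\mathcal C)(\theta_*)>(\mathcal G+\mathcal C)(\theta_+)>0 .
\]
Below $\theta_*$ both $f$ and $G$ are negative, so $\mathcal G(0)>\mathcal G(\theta_*)>0$. By \eqref{reduce}, $\partial\Lambda<0$. Since $W(s_0)$ increases with $\theta_t$, we have the following.

\begin{proposition}\label{concave}
The return map $W(s_0)\mapsto W(s_1)$ has negative second derivative at each of its fixed points with $\alpha<s_1<\sigma$.
\end{proposition}

\subsection{The Grazing Bifurcation and the Saddle-Node of Limit Cycles}\label{count}

We can now prove Theorem~\ref{main}(c). Let $d\ge d_0$.

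\paragraph{The global return map.}
On the parabola $H=s^2$ the derivative of $H-s^2$ is $-Q(s)$. Start at $(s,H)=(r,r^2)$ with $r>1$. The solution first follows a lower arc, on which $H<s^2$ and $s$ decreases. It then follows an upper arc, on which $s$ increases, and returns to the parabola at $s=\Pi_d(r)>1$.

The only alternative is that $s$ is eventually monotone. The solution is bounded and $m>0$, so it then tends to $e_+$ without rotating, and $e_+$ is a stable node. In this case set $\Pi_d(r)=1$. The map $\Pi_d(r)$ is continuous in $(d,r)$, including at such points, and is nondecreasing in $r$. Periodic orbits correspond to its fixed points in $(1,\infty)$.

On either arc, \eqref{ups} gives $dH/ds=d-2cs-\upsilon/y$, and $\upsilon/y$ does not depend on $d$. So arcs for different values of $d$ can meet only transversally, the one with larger $d$ passing to the outside. Near the parabola the field is smooth. Comparison therefore shows that $\Pi_d(r)$ is nondecreasing in $d$, and strictly increasing where it exceeds $1$.

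\paragraph{The types of periodic orbit.}
All zeros of $H$ lie on the lower arc. Along it, $H$ can cross zero only downward when $\alpha<s<\sigma$, and only upward when $s<\alpha$ or $s>\sigma$. So there are four possibilities.
\begin{enumerate}
\item The orbit is smooth. It repels by Proposition~\ref{smooth}.
\item The orbit grazes at $T_\alpha$. It is then a homoclinic loop of $X$ to a saddle with positive trace $\psi(\alpha)$, so it repels on the inside. Nearby orbits on the outside contain bursts with $s_0,s_1\to\alpha$. The $\tau$-time that they spend near $T_\alpha$ tends to infinity, so $\Lambda\to+\infty$ by \eqref{Lam}. Thus the orbit repels on both sides.
\item Firing stops at some $s_1\in(\alpha,\sigma)$. Locally $\Pi_d$ is conjugate to the map of Proposition~\ref{concave}, by an increasing diffeomorphism. So either $\Pi_d'\ne1$, or $\Pi_d'=1$ and $\Pi_d''<0$.
\item Firing stops at $T_\sigma$. Each nearby orbit either merges with this one at $T_\sigma$, or contains a burst with $s_1$ close to $\sigma$. For such bursts $\Lambda\to-\infty$, because $\psi(\sigma)<0$. Thus the orbit attracts on both sides.
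\end{enumerate}
In no case is $\Pi_d(r)\ge r$ throughout a neighborhood of the fixed point.

\paragraph{The branch of periodic orbits.}
Fix $r>1$. At $d=d_0$ solutions are bounded and there is no periodic orbit, so $\Pi_d(r)<r$.

For large $d$ the point $e_+$ is a source, and the upper arc reaches $s=1$ with $H>1$. On the curve $H=s^2+s-1$, $1<s\le r$, the quotient $\upsilon/y$ is bounded, so $dH/ds=d-O(1)$. The arc therefore stays above this curve, and $\Pi_d(r)>r$.

Hence there is a unique $d(r)>d_0$ for which $r$ is a fixed point. The function $d(r)$ is continuous, and
\begin{equation}\label{sign}
\Pi_d(r)-r\ \text{ has the sign of }\ d-d(r).
\end{equation}
By ultimate boundedness, $d(r)\to\infty$ as $r\to\infty$.

At $d=d_{AH}$ we have $P(1)=-2-\gamma<0$ and $\epsilon=\xi_--\gamma<0$, so $d_{AH}>d_0$. For nearby $d$, the point $e_+$ is a focus whose stability changes at $d_{AH}$. By \eqref{sign}, $d(r)\to d_{AH}$ as $r\to1$. The corresponding small orbits are smooth, hence repelling, so $d(r)$ decreases at first.

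A local maximum of $d(r)$, strict or not, would give $\Pi_d(r)\ge r$ near a fixed point. We have just excluded this. Therefore $d(r)$ decreases strictly up to some $r_F$ and increases strictly afterwards. Put $d_F=d(r_F)$, so that $d_0<d_F<d_{AH}$.

This gives the numbers of orbits stated in the theorem. By \eqref{sign}, the orbits with $r<r_F$ repel and those with $r>r_F$ attract. The orbit at $r_F$ is semistable, so it is of the third type, with $\Pi_d'=1$ and $\Pi_d''<0$. For $d\ge d_{AH}$ every nonconstant solution in $s>0$ meets the section. By \eqref{sign}, it converges to the unique periodic orbit.

\paragraph{The grazing point.}
Orbits with $r\ge r_F$ do not repel, so they are bursting. Let $r_1<r_2\le r_F$, so that $d(r_1)>d(r_2)$. The lower arcs of these two orbits cannot meet. If they did, the first would stay outside the second until its return, giving $r_1\ge r_2$.

The minimum of $H$ on an orbit is attained in the interior of its lower arc. It is therefore strictly decreasing in $r$ on $(1,r_F]$. It is also continuous, tends to $1$ as $r\to1$, and is negative at $r_F$. So it vanishes at exactly one $r_G<r_F$. With $d_G=d(r_G)$ we have $d_F<d_G<d_{AH}$. Undoing the normalization $s_+=1$ completes the proof of Theorem~\ref{main}. \qed

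\section{Discussion}

Theorem~\ref{main} shows that the two limit cycles seen in the simulations of \cite{NC14} are the most that the reduced system with rheobase current \eqref{rheo} can have. In particular, two attracting rhythms never coexist, and an attracting rhythm always includes a quiescent phase. Since the result is global, it holds in a full neighborhood of the codimension three point $\tau_w=\tau_s$, $g=\bar g$, $I=I_{rh}$.

The theorem also constrains the diagram in the $(g,I)$ plane. Above rheobase, every grazing bifurcation and every saddle-node of limit cycles satisfies
\[
\frac{d}{2(1+\gamma+c)}<s_+<\frac{d}{2c+\gamma}.
\]
For fixed $\tau_w>\tau_s$ and $g$ near $\bar g$, this is a wedge whose vertex is the Hopf boundary equilibrium point $(\bar g,I_{rh})$. At or below rheobase no periodic orbit touches the switching manifold. So the destruction type of grazing described in \cite{NC14} does not occur for \eqref{orig}--\eqref{rheo}.

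Some questions remain. We have ordered the three bifurcations along $d$, but we have not shown that each is met only once when $I$ alone is varied. Below rheobase we have bounded the number of cycles without locating the region in which the repelling cycle exists. Finally, the proof uses the quadratic field \eqref{X} throughout. It does not cover the exact rheobase currents of the quartic and adaptive exponential models, or the unreduced firing rate of \cite{NC13}.

\end{document}
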